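# Implicit Replay and Exact Memory Thresholds of Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replay-based continual learning (CL) keeps a buffer of past examples, and much effort goes into shrinking this buffer or replacing it with knowledge held in the parameters. Lower bounds that count bits cannot rule out such a replacement when the model is large. This paper proves that, for almost every hypothesis class, replay is unavoidable at every model size. Any learner that succeeds on a subexponential stream passes through a state from which many of its training examples can be reconstructed verbatim, using logarithmic advice per example. We determine their number, including the leading constant, for a general family of hierarchical random classes. This gives the exact asymptotic risk as a function of the buffer size. The optimum is attained by keeping the exemplars of largest Bayesian surprise. With a random buffer, parameters much smaller than the buffer cannot improve on retraining from scratch. We also derive a lower bound on the mutual information carried between tasks, and an explicit family of ReLU networks for which replay is unavoidable.

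## I. Introduction

A continual learner receives tasks one at a time and cannot return to their data. Replay methods carry some exemplars forward [3]. Exemplar-free methods carry a regularizer [4], a generative model [5], or some other summary. Whether a summary can do the work of the exemplars is a basic question, because raw data is costly to keep and often sensitive.

Wen et al. [1] bound the generalization error of replay by the mutual information (MI) between the parameters $W$ and the buffer $M^i$ of each past task $D^i$. They conclude that a learner should keep enough well-chosen exemplars while holding this information low. Their analysis uses the identity $I(W;D^i\setminus M^i\mid M^i)=0$, which says that the past reaches the model only through the buffer. The identity holds for retraining from scratch but generally fails for a warm start. This leaves three questions. How many exemplars are enough? Which ones should be kept? Can a learner that violates the identity do without them?

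The last question presents two difficulties. The parameters may be larger than the whole dataset, so counting states is useless. They may also hold a great deal of information about the data without revealing any single example, so an MI lower bound does not answer it either.

We associate an *implicit buffer* with an arbitrary learner. It consists of real training examples that can be decoded from the current state. We show that, while this buffer is small, the state reveals essentially nothing more about the target than the buffer does. A form of the identity in [1] thus becomes a theorem about all learners. Our contributions are the following.

- We prove that every successful learner, even with unlimited memory and computation, stores training examples in decodable form. For almost every Boolean class $\mathcal H$ with label noise $\eta$ and $n$ examples per task, the number required is, to leading order,
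$$\frac{\log|\mathcal H|}{\log 2-H_{\rm b}(\eta)}-n .$$
This is the whole sample complexity of joint training, less the current task.
- We determine the optimal risk at every buffer size, apart from finitely many thresholds, for hierarchical random classes with arbitrary finite label channels. A surprise-based replay rule attains it.
- We determine the corresponding curve for random replay, which is the setting of [1], and hence the exact value of exemplar selection.
- We derive an MI lower bound, and we give ReLU networks with $\tilde O(d)$ weights that force every learner to store $\Omega(d)$ examples.

## II. Related Work

### A. Replay-based Continual Learning

Prabhu et al. [6] observed that retraining on the buffer competes with far more elaborate methods. Sun et al. [7] proposed selecting exemplars by information-theoretic surprise, and the notion of Bayesian surprise that we use is that of [8]. Our results identify models in which each of these practices is optimal.

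Knoblauch et al. [9] showed that exactly optimal CL requires a perfect memory of past constraints. Chen et al. [10] and Xu [11] proved lower bounds on the number of bits needed to protect old tasks. These results do not require that the memory contain any of the examples.

### B. Information-theoretic Analysis

The bounds of [1] and its layer-wise successor [2] are upper bounds in the framework of [12]. In the converse direction, Brown et al. [18] constructed problems in which the final model must have large MI with its sample. Brown, Bun and Smith [19] bounded the information in intermediate states, with bounds that decay polynomially in the stream length.

The closest results are the memory–sample lower bounds begun by Raz [13]. They extend to classes with mixing or extractor properties, including random classes [14], [15], and to noisy labels [16]. Sherstov and Storozhenko [17] recently obtained the optimal order of dependence on the noise. These theorems bound the number of bits up to constant factors. They cover more explicit classes than ours, as well as exponentially long streams. Our theorems place no limit on the state, identify what it contains, and give the leading constant. Section IV-B shows that the extractor conditions cannot yield this conclusion.

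Several of our tools are borrowed. Comparing the stream with an uninformative one, step by step, is also the method of Cheu and Ullman [20] for pan-privacy. Lemma A.2 is the spread approximation of Kupavskii and Zakharov [21], related to [22] and to presampling [23], [24]. The first step of Lemma B.2 is a high-probability soft-covering argument [25]. Our random classes are superposition codes [26], or generalized random energy models [27], and Lemma C.2 is their standard decoding analysis. The new steps are to maintain a spread decomposition along the stream, and to show that spread sets remain uninformative up to the exact threshold.

## III. Preliminaries

### A. Basic Notations

Logarithms are natural, $D(\cdot\Vert\cdot)$ is the KL divergence, and $H_{\rm b}$ is the binary entropy. An example is a pair $z=(x,y)$ in a finite set $\mathcal X\times\mathcal Y$. A set of examples is *proper* if its inputs are distinct. For a likelihood ratio $L$ we write $L(F)=\prod_{z\in F}L(z)$. Limits refer to a complexity parameter $d\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$.

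### B. Random Hypothesis Classes

Fix rates $\alpha_1,\dots,\alpha_r>0$ and a Markov chain on finite alphabets
$$A_0\to A_1\to\dots\to A_r\to Y,$$
with $A_0$ constant. Fix also a finite prediction set and a loss $\ell(\hat y,y)\in[0,1]$. None of these depends on $d$.

The class $\mathcal H$ is a tree of depth $r$ in which each node of level $j-1$ has $\lceil e^{\alpha_jd}\rceil$ children. Each node $u$ carries a function on $\mathcal X$, and the root carries the constant $A_0$. If $u$ has level $j$ and parent $u'$, then $u(x)$ is drawn from $P_{A_j\mid A_{j-1}=u'(x)}$, independently over children and inputs.

The target $\Theta$ is a uniformly random leaf, and $\Theta_j$ is its ancestor at level $j$. An input $x$ receives a label drawn from $P_{Y\mid A_r=\Theta(x)}$.

If $r=1$ and $A_1$ is a fair bit, $\mathcal H$ is a uniformly random family of Boolean functions. Deeper trees model concepts that can be learned from coarse to fine. Let $R_j$ be the Bayes risk of predicting $Y$ from $A_j$, so that $R_0\ge\dots\ge R_r$.

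For $j\le l$ and a pair $(a,y)$ of positive probability, define the *surprise*
$$s_{j,l}(a,y)=D\big(P_{A_l\mid A_j=a,Y=y}\,\Vert\,P_{A_l\mid A_j=a}\big).$$
Its mean is $I_{j,l}=I(A_l;Y\mid A_j)$, and we denote its maximum by $S_{j,l}$. Put $\alpha_{j,l}=\alpha_{j+1}+\dots+\alpha_l$.

### C. Continual Learning

Task $t\in[T]$ supplies a sample $D^t$ of $n$ independent examples, with inputs from $\mu_t$ and labels from $\Theta$. The distributions $\mu_t$ are fixed before the class is drawn. They may coincide, overlap or be disjoint. We assume throughout that, for some $b$ and some $\nu\in[0,\infty)$,
$$\max_{t,x}\mu_t(x)\le e^{-b},\quad \log(Td)=o(b),\quad \log T=o(d),\quad \log\log|\mathcal X|=o(d),\quad n/d\to\nu. \tag{1}$$

A *continual learner* starts from a state $V_0$ independent of the target and the data. It draws $V_t$ from an arbitrary Markov kernel given $(V_{t-1},D^t)$, and outputs a predictor $\hat f$ determined by $V_T$. It knows $\mathcal H$, $t$ and all the $\mu_t$. Its state space is any measurable space, and $\hat f$ need not belong to $\mathcal H$. Its risk is that of [1], divided by the number of tasks:
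$$R(\hat f)=\frac1T\sum_{t=1}^T\mathbb E_{(X,Y)\sim\text{task }t}\,\ell(\hat f(X),Y).$$

An *$(m,p)$-learner* has a state $V_t=(W_t,M_t)$. Here $M_t$ is a list of at most $m$ examples taken from $M_{t-1}$ and $D^t$, and the parameters $W_t$ take at most $e^p$ values.

Probabilities include the draw of $\mathcal H$, and all lower bounds are uniform over learners. By Markov's inequality, each high-probability lower bound therefore holds for all learners at once, on every class outside a set of probability $o(1)$.

### D. Implicit Buffers

Put $K=(Td)^4$.

**Definition III.1.** A *decoder* assigns to each time $t$, state $v$ and integer $i\ge1$ a list of at most $K^{3i}$ proper sets of $i$ examples. It may depend on $\mathcal H$ and the learner, but not on the target or the data. A set is *stored* at time $t$ if it is listed for $(t,V_t)$ and consists of examples from $D^{1:t}$. Let $m_t$ be the size of the largest stored set, or $0$ if there is none.

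A stored set can be reconstructed exactly from the state and an index into the list. The index costs $12\log(Td)$ nats per example, a vanishing fraction of the $b$ nats in each input. Lemma C.1 confirms that this notion measures what it should: an $(m,p)$-learner stores at most about $m+p/b$ examples, whatever the decoder.

## IV. Lower Bounds for Arbitrary Learners

This section places no restriction on the state. All proofs are given in the Appendix. Define the *barrier* at level $j$ by
$$\beta_j=\min_{l>j}\frac{\alpha_{j,l}-\nu I_{j,l}}{S_{j,l}}\quad(j<r),\qquad\beta_r=\infty, \tag{2}$$
where a positive number divided by zero is $\infty$. Passing from level $j$ to level $l$ requires $\alpha_{j,l}d$ nats of evidence. The current task supplies $\nu I_{j,l}d$, and one exemplar supplies at most $S_{j,l}$.

### A. Implicit Replay

**Theorem IV.1.** *Fix $j<r$, $0<\lambda<\beta_j$ and $\epsilon>0$. Every continual learner has a decoder such that*
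$$\Pr\Big[R(\hat f)\le R_j-\epsilon\ \text{ and }\ \max_{t\le T}m_t\le\lambda d\Big]=o(1).$$

Theorem IV.1 says that evidence cannot be accumulated in anonymous form. A learner may see vastly more data than joint training needs and keep any function of it. To pass level $j$, it must still hold about $\beta_jd$ decodable examples at one time. Regularization, distillation, network expansion and generative replay are all covered. Theorem V.1 will show that the thresholds are exact.

### B. An Explicit Class

Some assumption on the class is necessary. Consider parities with uniform inputs and $n\ge2$. A learner can keep the sum of two examples from each task and solve the resulting linear system. Given these sums, any $i$ training inputs retain at least $ib/2$ nats of min-entropy, so w.h.p. nothing is stored. Parities satisfy the extractor condition of [15], so that condition does not force replay.

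A small algebraic change does force it. Identify $\mathbb F_{2^d}$ with $\mathbb F_2^d$, set $0^{-1}=0$, and define
$$f_\theta(x)=(-1)^{\langle\theta_2,\,(x+\theta_1)^{-1}\rangle},\qquad\theta=(\theta_1,\theta_2)\in\mathbb F_{2^d}^2 .$$

**Theorem IV.2.** *Let $\mathcal X\subseteq\mathbb F_{2^d}$, let the labels be $f_\Theta(x)$ for a uniform $\Theta$, and use the zero-one loss. Assume (1), and fix $\epsilon>0$ and $0<\lambda<\frac12-\nu$. Every continual learner has a decoder such that*
$$\Pr\Big[R(\hat f)\le\tfrac12-\epsilon\ \text{ and }\ \max_t m_t\le\lambda d\Big]=o(1).$$
*When $d=2\cdot3^i$, all the $f_\theta$ are computed by one ReLU architecture with $\tilde O(d)$ weights.*

Thus, for some network architectures, merely beating chance requires an implicit buffer of size nearly linear in the number of weights.

### C. Input-output MI Bounds

Let $I_t=I(V_t;D^{1:t}\mid\mathcal H,\Theta)$. Conditioning on $(\mathcal H,\Theta)$ fixes the task distributions, as in [1], [12].

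**Theorem IV.3.** *In the setting of Theorem IV.1, suppose that $R(\hat f)\le R_j-\epsilon$ with probability at least a constant $\pi$. Then*
$$\sum_{t=1}^T I_t\ \ge\ (\pi-o(1))\,\frac{b\,(\lambda d)^2}{2n}.$$

The quantity $b(\lambda d)^2/2n$ is the information held, summed over time, by a raw buffer that grows by $n$ examples per task until it has $\lambda d$. If $Tn=O(d)$, the average of $I_t$ is $\Omega(db)$. Joint training outputs one node of the tree and has MI $O(d)$.

The theorem concerns the whole state, so it is consistent with the advice of [1] to keep the information in $W$ low. It shows that whatever is kept out of the parameters must be in the buffer.

## V. Exact Risk–Memory Trade-offs

We now match the lower bounds, first for selected exemplars and then for random ones.

### A. Optimal Exemplar Selection

Let $j(\lambda)=\min\{j:\beta_j>\lambda\}$.

**Theorem V.1.** *Fix $\lambda\ge0$ different from every $\beta_j$.*

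1. *Every $(m,p)$-learner with $m+p/b\le\lambda d+o(d)$ has $R(\hat f)\ge R_{j(\lambda)}-o(1)$ w.h.p.*
2. *If $Tn/d\to\infty$, some $(\lfloor\lambda d\rfloor,O(d))$-learner has $R(\hat f)\le R_{j(\lambda)}+o(1)$ w.h.p.*

The optimal learner holds one node of the tree in its parameters. It fills the buffer with the examples that are most surprising given this node. It then moves to a descendant by maximum likelihood and empties the buffer.

The learner needs room only for the largest barrier on its way. When $R_{j+1}<R_j$, the threshold for getting below $R_j$ is $d\max_{i\le j}\beta_i$ exemplars. By Theorem IV.1, no learner of any size does better with a smaller implicit buffer. Part 1 also limits the rate of exchange: replacing one exemplar takes at least $b$ nats of parameters, the min-entropy of its input.

### B. Random Replay

Call a buffer *oblivious* if the stream positions of its examples are chosen independently of the class, the target and the data. Reservoir sampling and the random per-task subsets of [1] are oblivious. Define $\bar\beta_j$ by replacing $S_{j,l}$ with $I_{j,l}$ in (2), and let $\bar\jmath(\lambda)=\min\{j:\bar\beta_j>\lambda\}$.

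**Theorem V.2.** *Fix $\lambda\ge0$ different from every $\bar\beta_j$.*

1. *Every $(\lambda d+o(d),\,o(db))$-learner with an oblivious buffer has $R(\hat f)\ge R_{\bar\jmath(\lambda)}-o(1)$ w.h.p.*
2. *If an oblivious buffer $M_{T-1}$ holds $\lambda d+o(d)$ stream positions, training from scratch on $M_{T-1}$ and $D^T$ attains $R(\hat f)\le R_{\bar\jmath(\lambda)}+o(1)$ w.h.p.*

The parameters in part 1 can be large enough to describe the target many times over, and they may be updated on the entire stream. They still give no asymptotic improvement. In this regime, the conditional independence assumed in [1] loses nothing, in line with the observation of [6]. The benefit of selection is exactly the replacement of mean surprise by maximal surprise.

## VI. Examples

*Noisy Boolean concepts.* Let $r=1$, let $A_1$ be a fair bit, and flip it with probability $\eta<\frac12$ to get $Y$. Then $S_{0,1}=I_{0,1}=\log2-H_{\rm b}(\eta)$. The error falls from $\frac12$ to $\eta$ when $m+n$ passes $\log|\mathcal H|/I_{0,1}$, and random replay is optimal. For uniform inputs and $n=o(d)$, the optimal total memory is $(1+o(1))\log_2|\mathcal X|\cdot\log|\mathcal H|/I_{0,1}$ bits.

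*Rare positives.* Let $r=1$, $\nu=0$, and $Y=A_1\sim\mathrm{Bernoulli}(\eta)$ with $\eta<\frac12$. Random replay needs $\log|\mathcal H|/H_{\rm b}(\eta)$ exemplars. Keeping only positives needs $\log|\mathcal H|/\log(1/\eta)$, which is optimal. The saving is about a factor $1/\eta$ for small $\eta$.

*Several skills.* Let $A_j$ be the first $j$ of $r$ fair bits. The label consists of a uniform index $i\in[r]$ and the $i$-th bit. A prediction is a vector of $r$ bits, and it loses if its $i$-th bit is wrong. With $\alpha_j=\log2$ and $\nu=0$, we get $\beta_j=1$ and $\bar\beta_j=r$ for $j<r$. About $d$ selected exemplars drive the risk to zero, while random replay stays at chance until about $rd$.

## VII. Conclusion

For almost every hypothesis class, every successful continual learner contains a replay buffer. We found the exact size of this buffer, a selection rule that attains it, and the price of selecting at random. The results are asymptotic and assume one pass over tasks that share a concept. They are also information-theoretic, in that neither the decoder nor the optimal learner is claimed to be efficient. A structural description of the classes that force replay, separating Theorem IV.2 from parities, remains open.

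## Appendix A. Preparatory Definitions and Lemmas

**Definition A.1 (Spread set).** A random set $E$ is *$K$-spread* if $\Pr[G\subseteq E]\le K^{-|G|}$ for every set $G$.

**Lemma A.2 (Spread decomposition, after [21]).** *Let $F$ be a random subset of a finite set. There is a partial map $F\mapsto c(F)\subseteq F$, undefined with probability at most $1/K$, such that:*

1. *Given $c(F)=B$, the set $F\setminus B$ is $K$-spread.*
2. *For each $i\ge1$, the map takes at most $K^{2i}$ values of size $i$.*

*Proof.* Repeat the following while the unassigned outcomes have probability above $1/K$. Condition on $F$ being unassigned, and choose an inclusion-maximal $B$ with $\Pr[B\subseteq F]\ge K^{-|B|}$. The empty set satisfies this inequality, so such a $B$ exists. Set $c(F)=B$ for all unassigned $F\supseteq B$.

No $B$ is chosen twice. Maximality gives $\Pr[B\cup G\subseteq F]<K^{-|B|-|G|}$ for nonempty $G$ disjoint from $B$, which proves part 1. A round with $|B|=i$ multiplies the unassigned probability by at most $1-K^{-i}$. There are therefore at most $1+K^i\log K\le K^{2i}$ such rounds. ∎

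**Lemma A.3 (Low-degree approximation).** *Let the variables $\rho(z)\in[0,\kappa]$ have mean one, and let the vectors $\rho(x,\cdot)$ be independent over $x$. Let $E$ be an independent $K$-spread proper set of size at most $k$. Suppose that $\zeta:=k\kappa^2|\mathcal Y|/K\le\frac12$, and put*
$$\rho^{\le h}(E)=\sum_{G\subseteq E,\ |G|\le h}\ \prod_{z\in G}(\rho(z)-1).$$
*For every integer $h\ge0$ and every deterministic function $w$ with $|w|\le\tau$,*
$$\mathbb E_\rho\Big(\mathbb E_E\big[w(E)\big(\rho(E)-\rho^{\le h}(E)\big)\big]\Big)^2\le2\tau^2\zeta^{h+1}.$$

*Proof.* The difference $\rho(E)-\rho^{\le h}(E)$ is the same sum taken over $|G|>h$. Expand the square using an independent copy $E'$.

The term of $G\subseteq E$ and $G'\subseteq E'$ has mean zero unless $G$ and $G'$ have the same inputs. In that case it is at most $\tau^2\kappa^{2|G|}$ in absolute value. For fixed $G$, the expected number of such $G'\subseteq E'$ is at most $(|\mathcal Y|/K)^{|G|}$. The total is at most
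$$\tau^2\sum_{i>h}\binom ki\Big(\frac{\kappa^2|\mathcal Y|}{K}\Big)^i\le2\tau^2\zeta^{h+1}.\qquad∎$$

**Lemma A.4 (Uniform convergence).** *For independent $\xi_1,\dots,\xi_J$ and a finite family $\mathcal G$ of bounded functions,*
$$\mathbb E\sup_{g\in\operatorname{conv}\mathcal G}\frac1J\sum_i\big(|g(\xi_i)|-\mathbb E|g(\xi_i)|\big)\le\frac2J\,\mathbb E\sqrt{2\log|\mathcal G|\,\max_{g\in\mathcal G}\sum_i g(\xi_i)^2}.$$

*Proof.* Symmetrization, which needs only independence, bounds the left side by twice a Rademacher average. The contraction lemma removes the absolute values. The supremum is then attained in $\mathcal G$, and Massart's lemma applies. See [28, Ch. 26]. ∎

**Lemma A.5 (Balance).** *W.h.p. the following holds for all $t$. For $X\sim\mu_t$, the law of $(\Theta_0(X),\dots,\Theta_r(X))$ is within total variation $O(e^{-b/4})$ of the law of $(A_0,\dots,A_r)$.*

*Proof.* These vectors are independent copies of $(A_0,\dots,A_r)$ over the inputs $x$, and $\sum_x\mu_t(x)^2\le e^{-b}$. By Hoeffding's inequality, the $\mu_t$-mass of a given value deviates by more than $e^{-b/4}$ with probability at most $2\exp(-2e^{b/2})$. Take a union bound over values and tasks. ∎

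## Appendix B. Detailed Proofs in Section IV

### A. Tracking the Implicit Buffer

We first work in an abstract setting. The target is uniform on a finite set, and $\mathbb E_\theta$ denotes the average over this set. Let $q(y\mid x)$ be a *reference* label law that does not depend on the target. Under target $\theta$, the examples of task $t$ have density $L_\theta$ with respect to $\mu_t\otimes q$. We write $\mathbb E^0$ and $R^0$ for expectation and risk under the reference law.

Let $\mathcal B\subseteq\mathcal F$ be families of proper sets, with $\emptyset\in\mathcal B$ and $\mathcal F$ closed under subsets. A sample $D$ *fits* $B$ if all the inputs of $B$ and $D$ are distinct and $B\cup D\in\mathcal F$. Let $\tilde L_\theta(F)\ge0$ be given for $F\in\mathcal F$, with $\tilde L_\theta(\emptyset)=1$. We use three conditions.

**(C1)** For all $B\subseteq F\in\mathcal F$,
$$\mathbb E_\theta\tilde L_\theta(F)\le1+\delta,\qquad\mathbb E_\theta\min\{\tilde L_\theta(F),\ \tilde L_\theta(B)L_\theta(F\setminus B)\}\ge1-\delta.$$

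**(C2)** For every $B$ and every $K$-spread $E$ such that, almost surely, $E\cap B=\emptyset$ and $B\cup E\in\mathcal F$,
$$\mathbb E_\theta\big|\mathbb E_E\tilde L_\theta(B\cup E)-\tilde L_\theta(B)\big|\le\delta.$$

**(C3)** For every $B\in\mathcal B$, a sample of $n$ reference examples from any task fits $B$ with probability at least $1-\delta$. So does a sample of two reference examples from the average of the tasks.

**Lemma B.1.** *For every learner there are lists of at most $K^{2i}$ proper sets of size $i$, indexed by $(t,v,i)$, and random sets*
$$B_0=\emptyset,\qquad B_t\subseteq B_{t-1}\cup D^t,$$
*defined up to a stopping time, such that every nonempty $B_t$ is listed for $(t,V_t)$. If (C1)–(C3) hold with $T^2\delta=o(1)$, then w.h.p. either some $B_t\notin\mathcal B$, which we call overflow, or $|R(\hat f)-R^0(\hat f)|=o(1)$.*

*Proof.* **Construction.** Let $\mathcal E_t$ be the event that the construction is still running after step $t$. On $\mathcal E_{t-1}$, proceed as follows.

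1. Abort if $D^t$ does not fit $B_{t-1}$. Otherwise put $F_t=B_{t-1}\cup D^t$.
2. Let $c_{t,v}$ be the map of Lemma A.2 for the *reference* law of $F_t$, conditioned on $\mathcal E_{t-1}$, on fitting, and on $V_t=v$. Abort if $c_{t,V_t}(F_t)$ is undefined. Otherwise call this set $B_t$.
3. Stop with overflow if $B_t\notin\mathcal B$.

With a fixed rule for ties, $c_{t,v}$ is measurable in $v$. Its values form the lists. The same maps are applied to the true stream.

**One step.** Fix $B\in\mathcal B$, and let $D$ be either sample in (C3). Since $|x-y|=x+y-2\min\{x,y\}$ and $\mathbb E^0L_\theta(D)=1$, conditions (C1) and (C3) give
$$\mathbb E^0\mathbb E_\theta\big|\tilde L_\theta(B)L_\theta(D)-\mathbf 1_{\rm fit}\tilde L_\theta(B\cup D)\big|\le2(1+\delta)-2(1-\delta)^2\le6\delta. \tag{3}$$

**Induction.** Define
$$e_t=\sup_{|g|\le1}\Big|\mathbb E\big[\mathbf 1_{\mathcal E_t}g(\Theta,V_t,B_t)\big]-\mathbb E^0\mathbb E_\theta\big[\mathbf 1_{\mathcal E_t}\tilde L_\theta(B_t)\,g(\theta,V_t,B_t)\big]\Big|,$$
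so that $e_0=0$.

Let $g$ be any function of $(\theta,V_{t-1},B_{t-1},D^t,V_t)$ with $|g|\le1$. Its true conditional mean given $(\theta,V_{t-1},B_{t-1})$ is the reference conditional mean of $L_\theta(D^t)g$, and is bounded by one. Apply the definition of $e_{t-1}$ to this mean, and then apply (3). We obtain
$$\Big|\mathbb E[\mathbf 1_{\mathcal E_{t-1}}g]-\mathbb E^0\mathbb E_\theta\big[\mathbf 1_{\mathcal E_{t-1}}\mathbf 1_{\rm fit}\,\tilde L_\theta(F_t)\,g\big]\Big|\le e_{t-1}+6\delta. \tag{4}$$

First take $g=\mathbf 1_{\mathcal E_t}g'(\theta,V_t,B_t)$. Under the reference law, given $\mathcal E_t$, $V_t$ and $B_t$, the set $F_t\setminus B_t$ is $K$-spread. By (C2), replacing $\tilde L_\theta(F_t)$ with $\tilde L_\theta(B_t)$ in (4) costs at most $\delta$. Hence $e_t\le e_{t-1}+7\delta$, and so $e_t\le7t\delta$.

Next let $g$ indicate an abort at step $t$. By (4), (C1) and Lemma A.2, this event has probability at most $7t\delta+(1+\delta)/K$. The probability of ever aborting is thus at most $7T^2\delta+2T/K=o(1)$.

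**Risk.** For a predictor $f$, put $\bar\ell(x,y)=\ell(f(x),y)-R^0(f)$. Let $z,z'$ be independent reference examples from the average task. Under target $\theta$,
$$(R(f)-R^0(f))^2=\mathbb E^0\big[L_\theta(z)L_\theta(z')\bar\ell(z)\bar\ell(z')\big].$$
For $B\in\mathcal B$, (3), (C1) and (C3) give
$$\mathbb E^0\big|\mathbb E_\theta[\tilde L_\theta(B)L_\theta(z)L_\theta(z')]-1\big|\le8\delta.$$
Since $\bar\ell$ has reference mean zero and $|\bar\ell|\le1$, it follows that $\mathbb E_\theta[\tilde L_\theta(B)(R(f)-R^0(f))^2]\le8\delta$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E_T}(R(\hat f)-R^0(\hat f))^2\big]\le e_T+8\delta=o(1),$$
and Markov's inequality completes the proof. ∎

### B. Verifying the Conditions for Random Classes

Fix $j<r$, $\lambda>0$ and $\gamma>0$ with
$$5\gamma\le\alpha_{j,l}-\nu I_{j,l}\quad\text{for all }l>j. \tag{5}$$
We apply Lemma B.1 conditionally on the class and on the node $U=\Theta_j$. The target is then uniform among the leaves below $U$. Take $q(y\mid x)=P(Y=y\mid A_j=U(x))$. Only examples with $q(y\mid x)>0$ can occur, and we consider no others.

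For a path $u_j=U,u_{j+1},\dots,u_r$, define
$$L_l(x,y)=\frac{P(Y=y\mid A_l=u_l(x))}{q(y\mid x)}.$$
Let $1/\kappa$ be the least positive value of $P(Y=y\mid A_l=a)$ over all $l,a,y$. The positive values of $L_l$ lie in $[1/\kappa,\kappa]$. If the path is generated at random and $F$ is proper, then $L_l(F)$ is a martingale in $l$, starting at $L_j(F)=1$.

Put $s_l(F)=\sum_{(x,y)\in F}s_{j,l}(U(x),y)$ and $k=\lceil(\lambda+\nu+1)d\rceil$. Define
$$\begin{aligned}\mathcal B&=\{B\text{ proper}:\ |B|\le\lambda d,\ \ s_l(B)\le(\alpha_{j,l}-\nu I_{j,l}-4\gamma)d\ \text{ for all }l>j\},\\ \mathcal F&=\{F\text{ proper}:\ |F|\le k,\ \ s_l(F)\le(\alpha_{j,l}-2\gamma)d\ \text{ for all }l>j\}.\end{aligned}$$

For $l>j$ let $\tau_l=e^{(\alpha_{j,l}-\gamma)d}$. Let $\chi_l(F)$ indicate that $L_i(F)\le\tau_i$ for all $j<i\le l$, and put $\tilde L_l(F)=L_l(F)\chi_l(F)$. For a leaf $\theta$, let $\tilde L_\theta$ be $\tilde L_r$ evaluated on its path. The number $J_l$ of level-$l$ descendants of $U$ satisfies $J_l/\tau_l\ge e^{\gamma d}$.

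**Lemma B.2.** *W.h.p. over the class and $U$, conditions (C1)–(C3) hold with $T^2\delta=o(1)$.*

*Proof.* Call a quantity *negligible* if it is $e^{-\Omega(d)}$, uniformly over the sets and distributions involved. By (1), negligible quantities are $o(T^{-2})$.

For a function $\phi$ of a path, define $\langle\phi\rangle_l$ as follows. Choose a uniform level-$l$ descendant of $U$ in the actual tree. Continue its path to depth $r$ with fresh random functions, and take the mean of $\phi$. Then $\langle\cdot\rangle_r=\mathbb E_\theta$. Moreover, $\langle\phi\rangle_{l-1}$ is the conditional mean of $\langle\phi\rangle_l$ given the tree up to level $l-1$.

**Step 1: condition (C1).** For $B\subseteq F\in\mathcal F$, let $\phi=L_r(F)\chi_r(F)\chi_r(B)$.

Tilt the law of a fresh path by $L_r(F)$. Distinct inputs remain independent. Under the tilted law, $\log L_l(F)$ is a sum of at most $k$ independent bounded terms, with mean $s_l(F)\le\log\tau_l-\gamma d$. The same holds for $B$. By Hoeffding's inequality, $1-\langle\phi\rangle_j$ is negligible.

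Now reveal the tree level by level. Given the levels before $l$, both $\langle\phi\rangle_l$ and $\langle\tilde L_l(F)\rangle_l$ are averages of $J_l$ independent variables in $[0,\tau_l]$. The martingale property gives
$$\langle\phi\rangle_l\le\langle\tilde L_l(F)\rangle_l,\qquad\langle\tilde L_l(F)\rangle_{l-1}\le\langle\tilde L_{l-1}(F)\rangle_{l-1}.$$
Suppose the last quantity is at most $2$. By Bernstein's inequality, either average deviates from its conditional mean by more than $e^{-\gamma d/4}$ with probability at most $2\exp(-e^{\gamma d/2}/5)$.

There are at most $(2|\mathcal X||\mathcal Y|+1)^k=\exp(e^{o(d)})$ pairs $(B,F)$. By induction on $l$, outside an event of probability $\exp(-e^{\Omega(d)})$,
$$1-e^{-\Omega(d)}\le\langle\phi\rangle_l\le\langle\tilde L_l(F)\rangle_l\le1+e^{-\Omega(d)}\quad\text{for all }l,B,F. \tag{6}$$
The case $l=r$ gives (C1), because $\phi$ is at most the minimum appearing there.

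**Step 2: condition (C2).** Let $\rho_l(z)=L_r(z)/L_l(z)$, with $\rho_l(z)=1$ if $L_l(z)=0$. Then $L_r=L_l\rho_l$. Given the path up to level $l$, the fresh variables $\rho_l(z)$ satisfy the assumptions of Lemma A.3, with $\zeta=O(T^{-4}d^{-3})$.

Set $h=\lceil d/\sqrt{\log d}\rceil$. Then $\zeta^h\le e^{-d\sqrt{\log d}}$ for large $d$, whereas
$$|\rho_l^{\le h}(E)|\le\Gamma:=(ek\kappa/h)^h=e^{o(d)}.$$
For $B$ and $E$ as in (C2), define
$$\begin{aligned}\Phi_l(F)&=L_r(F)\chi_l(F)=\tilde L_l(F)\rho_l(F),\\ \Psi_l&=\mathbb E_E\Phi_l(B\cup E)-\Phi_l(B),\\ g_l&=\mathbb E_E\big[\tilde L_l(B\cup E)\rho_l^{\le h}(E)\big]-\tilde L_l(B).\end{aligned}$$
The left side of (C2) is $\langle|\Psi_r|\rangle_r$. We pass from level $l>j$ to level $l-1$ in three steps.

*(a) Removing high degrees.* Fix any path up to level $l$. We have
$$\Psi_l=\rho_l(B)\Big(\mathbb E_E\big[\tilde L_l(B\cup E)\rho_l(E)\big]-\tilde L_l(B)\Big).$$
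The inputs of $E$ avoid those of $B$. So, under a fresh continuation, $\rho_l(B)$ is independent of the bracket and has mean one. By Lemma A.3, the bracket differs from $g_l$ by at most $2\tau_l^2\zeta^{h+1}$ in mean square, which is negligible. Hence $\langle|\Psi_l|\rangle_i$ and $\langle|g_l|\rangle_i$ differ negligibly, both for $i=l$ and for $i=l-1$.

*(b) Replacing one level by fresh functions.* Realize each fresh continuation as a function of its level-$l$ node and an independent array $\omega$ of uniform variables. Fix $\omega$ and the levels before $l$. Whatever the law of $E$, the function $g_l$ lies in the convex hull of
$$\mathcal G=\big\{\tilde L_l(F)\rho_l^{\le h}(F\setminus B)-\tilde L_l(B):\ B\subseteq F\in\mathcal F\big\},\qquad\log|\mathcal G|=e^{o(d)}.$$
The square of a member of $\mathcal G$ is at most $2\Gamma^2\tau_l(\tilde L_l(F)+\tilde L_l(B))$. Also $\mathbb E\max_F\langle\tilde L_l(F)\rangle_l\le2$, by (6) and the bound $\tilde L_l\le\tau_l$ on the exceptional event.

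Apply Lemma A.4 to the $J_l$ nodes, then average over $\omega$ and the earlier levels. With Jensen's inequality, this gives
$$\mathbb E\sup_{B,\ \text{law of }E}\big(\langle|g_l|\rangle_l-\langle|g_l|\rangle_{l-1}\big)\le8\Gamma\sqrt{\frac{\tau_l\log|\mathcal G|}{J_l}}\le e^{-\gamma d/2+o(d)}.$$
The supremum is nonnegative, since $E=\emptyset$ gives $g_l=0$. By Markov's inequality it is negligible w.h.p.

*(c) Removing one truncation.* For $F\in\mathcal F$ we have $\Phi_{l-1}(F)\ge\Phi_l(F)\ge L_r(F)\chi_r(F)$. Also $\langle\Phi_{l-1}(F)\rangle_{l-1}=\langle\tilde L_{l-1}(F)\rangle_{l-1}$. By (6), $\langle\Phi_{l-1}(F)-\Phi_l(F)\rangle_{l-1}$ is negligible. Therefore $\langle|\Psi_l-\Psi_{l-1}|\rangle_{l-1}$ is negligible too.

Together, (a)–(c) give
$$\langle|\Psi_l|\rangle_l\le\langle|\Psi_{l-1}|\rangle_{l-1}+e^{-\Omega(d)}.$$
Finally, $\Psi_j=\rho_j(B)(\mathbb E_E\rho_j(E)-1)$. Independence and Lemma A.3 with degree $0$ give
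$$\langle|\Psi_j|\rangle_j\le\sqrt{2\zeta}=O(T^{-2}d^{-3/2}).$$
This proves (C2).

**Step 3: condition (C3).** By Lemma A.5, w.h.p. $U$ is such that a reference example from any task has mean surprise $I_{j,l}+o(1)$. By Hoeffding's inequality, $s_l(D)\le(\nu I_{j,l}+2\gamma)d$ except with negligible probability. For a sample of two examples this is automatic. Inputs collide with probability at most $k^2e^{-b}=o(T^{-2})$, and $|B|+|D|\le k$ for large $d$. ∎

**Lemma B.3.** *Assume (5), and fix $\epsilon>0$. Every learner has a decoder for which each tracked set $B_t$ of size at least $i_0=O(d/\log d)$ is stored. In particular, an overflowing set is stored. W.h.p., either overflow occurs or $R(\hat f)>R_j-\epsilon$.*

*Proof.* The lists of Lemma B.1 depend on $U$, which has $e^{O(d)}$ possible values. Choose $i_0$ so that this number is at most $K^{i_0}$. For $i\ge i_0$, take the union of the lists over all $U$, which has at most $K^{3i}$ members. For smaller $i$, take empty lists. This is a decoder.

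Surprise is bounded, so by (5) a proper set outside $\mathcal B$ has size $\Omega(d)\ge i_0$. By Lemma A.5, w.h.p. every predictor has $R^0(f)\ge R_j-o(1)$. Lemmas B.1 and B.2 give the last claim. ∎

### C. Proof of Theorem IV.1

Since $\lambda<\beta_j$, we can choose $\gamma>0$ such that
$$\lambda S_{j,l}\le\alpha_{j,l}-\nu I_{j,l}-5\gamma\quad\text{for all }l>j.$$
Then (5) holds, and every proper set of size at most $\lambda d$ belongs to $\mathcal B$. Overflow therefore produces a stored set of size greater than $\lambda d$. Apply Lemma B.3. ∎

### D. Proof of Theorem IV.2

Choose $\lambda+\nu<\lambda'<\frac12$, and put $k=\lfloor\lambda'd\rfloor$. Let $q$ be uniform, so that $L_\theta(x,y)=1+yf_\theta(x)$ and $R^0\equiv\frac12$. Take $\tilde L=L$. Let $\mathcal B$ and $\mathcal F$ be the proper sets of size at most $\lambda d$ and at most $k$, respectively. Condition (C3) follows from the collision bound $k^2e^{-b}$.

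Let $G$ be a nonempty set of at most $2k$ inputs, and put $P(X)=\prod_{x\in G}(X+x)$. For $\theta_1\notin G$,
$$\sum_{x\in G}(x+\theta_1)^{-1}=P'(\theta_1)/P(\theta_1).$$
The polynomial $P'$ is nonzero, because $P$ has distinct roots. Averaging first over $\theta_2$ gives
$$0\le\mathbb E_\theta\prod_{x\in G}f_\theta(x)=\Pr_{\theta_1}\Big[\sum_{x\in G}(x+\theta_1)^{-1}=0\Big]\le4k\,2^{-d}.$$

Now expand a product of at most $2k$ factors $1+yf_\theta(x)$. Its mean differs from its mean under a uniformly random Boolean function by at most $4^k\cdot4k\,2^{-d}$, which is negligible. This proves (C1).

For (C2), the Cauchy–Schwarz inequality gives
$$\Big(\mathbb E_\theta\, L_\theta(B)\,|\mathbb E_EL_\theta(E)-1|\Big)^2\le\mathbb E_\theta L_\theta(B)\cdot\mathbb E_\theta\big[L_\theta(B)(\mathbb E_EL_\theta(E)-1)^2\big].$$
The last expectation is a combination of products of at most $2k$ factors, with total absolute weight $4$. Up to a negligible error, it therefore equals its value under a uniformly random function. There $L(B)$ is independent of the square and has mean one, so Lemma A.3 with $\kappa=2$ bounds the value by $2\zeta$. Thus $T^2\delta=o(1)$, and Lemma B.1 proves the first claim.

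For $d=2\cdot3^i$, the polynomial $X^d+X^{d/2}+1$ is irreducible over $\mathbb F_2$ [29], and we use it to represent the field. Since $X^{3d/2}=1$, each map $x\mapsto x^{2^e}$ permutes exponents and then reduces, at a cost of $O(d)$ gates. Multiplication costs $O(d\log d\log\log d)$ gates [30]. The power $x^{2^d-2}$ is computed by $O(\log d)$ operations of these two kinds [31].

Hence one Boolean circuit of size $\tilde O(d)$ computes $f_\theta(x)$ from $(x,\theta)$. Replace each gate with a constant number of ReLU units, and supply the bits of $\theta$ as biases. ∎

### E. Proof of Theorem IV.3

Use the decoder of Theorem IV.1, and put
$$b'=b-\log(2T^2nK^3)=(1-o(1))b.$$
Condition on $(\mathcal H,\Theta)$. If the data were independent of $V_t$, a listed set of size $i$ would lie in the data with probability at most $(Tne^{-b})^i$. So, under the product of the marginal laws,
$$\mathbb E\,e^{b'm_t}\le1+\sum_{i\ge1}(2T)^{-i}\le1+1/T.$$
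The Donsker–Varadhan inequality, $\mathbb E_Pg\le D(P\Vert Q)+\log\mathbb E_Qe^g$, now gives
$$I_t\ge b'\,\mathbb Em_t-1/T.$$

By Lemma B.3, overflow has probability at least $\pi-o(1)$. The tracked set starts empty and grows by at most $n$ per task. On overflow, therefore,
$$\sum_tm_t\ge\sum_{i\ge0}(\lambda d-i_0-in)_+\ge\frac{(\lambda d-i_0)^2}{2n}.$$
Sum the bound on $I_t$ over $t$, and use $i_0=o(d)$ and $bd^2/n\to\infty$. ∎

## Appendix C. Detailed Proofs in Section V

### A. Two Auxiliary Lemmas

**Lemma C.1.** *Consider an $(m,p)$-learner with $m=O(d)$, and any decoder. W.h.p., every set $B$ stored at any time $t$ satisfies*
$$|B\setminus M_t|\le p/b+o(d+|B|).$$

*Proof.* Condition on $(\mathcal H,\Theta)$ and put $N=Tn$. Fix a size $i\le N$, the time $t$, the value of $W_t$, the stream positions of $M_t$, and an index into the list of sets of size $i$. The examples at these positions determine $B$. Each other example falls in $B$ independently, with probability at most $ie^{-b}$.

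For $i'\le i$, the probability that some stored set of size $i$ has at least $i'$ members outside $M_t$ is thus at most
$$Te^p(N+1)^mK^{3i}(Nie^{-b})^{i'}\le\exp\big(p+C(d+i)\log(Td)-i'b\big)$$
for a constant $C$. Take $i'=\lceil(p+(C+1)(d+i)\log(Td))/b\rceil$ and sum over $i$. The total is $o(1)$, and $\log(Td)=o(b)$ gives the claim. ∎

In the next lemma, $L_i$ is evaluated on the path of the target, with reference node $\Theta_j$.

**Lemma C.2.** *Let $F$ be a set of training examples selected using only the data, the path of the target, and independent randomness. Suppose that w.h.p. $F$ is proper and, for constants $\psi(i)$,*
$$\log L_i(F)=(\psi(i)+\alpha_{j,i})d+o(d),\qquad j\le i\le r.$$
*Let $l$ be the smallest maximizer of $\psi$. Then w.h.p. $\Theta_l$ is the unique maximizer of the likelihood of $F$ among the level-$l$ descendants of $\Theta_j$.*

*Proof.* Condition on the path of the target, the data and $F$. Consider a level-$l$ node whose last common ancestor with $\Theta$ has level $i\in[j,l)$. Its likelihood ratio has conditional mean $L_i(F)$. There are $O(e^{\alpha_{i,l}d})$ such nodes. By Markov's inequality and a union bound, the probability that one of them reaches $L_l(F)$ is at most
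$$\sum_{i=j}^{l-1}O(e^{\alpha_{i,l}d})\,\frac{L_i(F)}{L_l(F)}=\sum_{i=j}^{l-1}e^{(\psi(i)-\psi(l))d+o(d)}=o(1).\qquad∎$$

By Lemma A.5, the Bayes rule applied to $\Theta_l(x)$ has risk $R_l+o(1)$ w.h.p. The same lemma shows that w.h.p. every predictor has risk at least $R_r-o(1)$. In the lower bounds below we may therefore assume $j<r$.

### B. Proof of Theorem V.1

*Part 1.* Let $j=j(\lambda)$, and choose $\lambda<\lambda'<\beta_j$. By Lemma C.1, each decoder has $\max_tm_t\le\lambda'd$ w.h.p. Theorem IV.1 then gives $R(\hat f)>R_j-\epsilon$ w.h.p., for every fixed $\epsilon>0$.

*Part 2.* The learner starts at the root and works in stages. Suppose it holds $\Theta_j$ and $\beta_j<\lambda$. Take a level attaining the minimum in (2), and a pair $(a,y)$ of maximal surprise for that level. Define
$$\psi(i)=\lambda s_{j,i}(a,y)+\nu I_{j,i}-\alpha_{j,i}.$$
Then $\psi(j)=0$ and $\max\psi>0$, so the smallest maximizer $l$ exceeds $j$.

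During the next $\lceil Cd/n\rceil$ tasks, the learner keeps the first $\lfloor\lambda d\rfloor$ examples with $\Theta_j(x)=a$ and label $y$. Let $F$ consist of these examples and the whole of the following task. The learner moves to the level-$l$ descendant that maximizes the likelihood of $F$, and empties its buffer.

For the analysis, run each stage with the true $\Theta_j$. This agrees with the actual run up to its first error. There are at most $r$ stages, and they use $O(d)$ examples in total. They fit into the stream, and w.h.p. their inputs are distinct.

Given distinct inputs, the vectors $(\Theta_0(x),\dots,\Theta_r(x),Y)$ are independent copies of the Markov chain. For a large enough constant $C$, the buffer fills w.h.p. The mean of $\log L_i$ is $s_{j,i}(a,y)$ for a selected example and $I_{j,i}$ for an example of the following task. The law of large numbers gives the hypothesis of Lemma C.2, so the stage returns $\Theta_l$ w.h.p.

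The learner stops at a level $j$ with $\beta_j>\lambda$, and so $j\ge j(\lambda)$. It outputs the Bayes rule of its node. Its parameters consist of one node index, which takes $O(d)$ nats. ∎

### C. Proof of Theorem V.2

*Part 1.* Let $j=\bar\jmath(\lambda)$. Choose $\gamma>0$ such that
$$(\lambda+\nu)I_{j,l}\le\alpha_{j,l}-5\gamma\quad\text{for all }l>j.$$
Apply Lemma B.3 with $\lambda+1$ in place of $\lambda$.

Condition on a class and target satisfying Lemma A.5, and on the positions of the buffer. The examples of $M_t$ are then independent, each with mean surprise $I_{j,l}+o(1)$. By Hoeffding's inequality and $\log T=o(d)$, w.h.p.
$$s_l(M_t)\le(\lambda I_{j,l}+\gamma/2)d\quad\text{for all }t\text{ and }l.$$

Tracked sets have size $O(d)$. By Lemma C.1, a stored tracked set has only $o(d)$ members outside $M_t$. Its size is therefore at most $(\lambda+1)d$, and its surprise is at most
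$$(\lambda I_{j,l}+\gamma)d\le(\alpha_{j,l}-\nu I_{j,l}-4\gamma)d.$$
It thus belongs to $\mathcal B$. Overflow has probability $o(1)$, and Lemma B.3 gives the bound.

*Part 2.* Let $F=M_{T-1}\cup D^T$, which is proper w.h.p. By the law of large numbers, Lemma C.2 applies with $j=0$ and
$$\psi(i)=(\lambda+\nu)I_{0,i}-\alpha_{0,i}.$$
Maximum likelihood on $F$ therefore recovers $\Theta_l$ w.h.p., where $l$ is the smallest maximizer of $\psi$.

For $i>l$, the chain rule $I_{0,i}=I_{0,l}+I_{l,i}$ and the inequality $\psi(i)\le\psi(l)$ give $(\lambda+\nu)I_{l,i}\le\alpha_{l,i}$. Hence $\bar\beta_l\ge\lambda$, and the inequality is strict by assumption. So $l\ge\bar\jmath(\lambda)$, and the Bayes rule of $\Theta_l$ has risk at most $R_{\bar\jmath(\lambda)}+o(1)$. ∎
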